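# On the exact sieve condition for posterior consistency in nonparametric regression problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a convex sieve may be if it is to guarantee posterior consistency in nonparametric regression with Gaussian errors of unknown variance. For an arbitrary fixed design, the necessary and sufficient condition is that the sieve cannot, in a precise sense, interpolate white noise of any positive amplitude. Equivalently, least squares over the sieve must leave a positive fraction of residual degrees of freedom. The sufficient condition extends to unions of convex sets and to random designs, and it is strictly weaker than the usual entropy conditions. It implies that prior positivity alone suffices for priors on nonnegative functions when the true function is bounded, and that smoothness is needed only on an arbitrarily small part of the design. For the sieve of Choi and Schervish, with derivatives bounded by $M_n$ and $d$-dimensional covariates sampled from a density, the exact condition is $M_n=O(n^{1/d})$.

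*AMS subject classification:* Primary 62G20; 62G08; Secondary 62C10

*Keywords:* Almost sure consistency; Convex sieve; Degrees of freedom; Inconsistency; Unknown variance

## 1. Introduction

This paper gives a necessary and sufficient condition for a convex sieve to ensure almost sure posterior consistency in normal regression, when both the regression function $\eta$ and the noise variance $\sigma^2$ are unknown. The starting point is the work of Choi and Schervish [6, Theorems 4 and 6]. They ask that the prior charge every uniform neighborhood of the true parameter, and that $\eta$ and its partial derivatives be bounded by $M_n=O(n^\alpha)$, $1/2<\alpha<1$, outside a set of exponentially small prior probability. The second requirement serves to bound the metric entropy of a sieve.

Entropy plays the same role in the general theory that grew out of Schwartz [16]. The conditions of Barron et al. [2] and Walker [20] both imply the entropy condition of Ghosal et al. [9]; see Choi and Ramamoorthi [5, Theorem 4.4]. The rate theorems of Ghosal and van der Vaart [10], van der Vaart and van Zanten [18] and, for an unrestricted unknown variance, Jeong [11] rest on sieves of entropy $o(n)$. A theorem of Barron (see [5, Theorem 3.11]) characterizes exponential consistency by the existence of tests, but leaves open when they exist.

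Entropy can sometimes be avoided. Bariletto et al. [1] replace it by a strengthened form of identifiability. Closest to our work, Jiang et al. [12, Theorem 4.3] use a residual test to show that prior support suffices in random design regression with known variance. With unknown variance their test cannot exclude small values of $\sigma$, and they assume that the posterior does so [12, Lemma B.10]. The difficulty is that a rough regression function together with a small variance can imitate the true errors. Inconsistent variance posteriors also occur for product priors in a sequence model [8].

We identify when this imitation is possible. First, we construct exponentially powerful tests against small variances for every convex set of means that stays away from white noise, whatever its entropy. Second, we deduce consistency for fixed and random designs under a condition that contains the entropy conditions and also covers priors with no regularity at all. Third, we prove that the condition is necessary for convex sieves under every fixed design. Finally, we find the exact growth rate allowed for the sieve of [6]. It shows that the range of $M_n$ stated there must be reduced when $d\ge2$.

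Section 2 states the testing theorem and Section 3 describes the model. Section 4 introduces the conditions, and Section 5 contains the main results. Examples follow in Section 6 and open questions in Section 7. The proofs are in the Appendices.

## 2. Testing theorem for normal observations

Throughout, $G$ is a standard normal vector in $\mathbb R^n$ and $|\cdot|$ is the Euclidean norm.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be closed and convex with $0\in K$, and suppose that $\mathrm E\operatorname{dist}(G,K)\ge2b\sqrt n$ for some $b>0$. Let $0<\rho<1$ and $t=\rho b^2/16$. Then there is a Borel set $A\subset\mathbb R^n$ such that:*

(i) $\Pr(G\notin A)\le2e^{-nt^2}$,

(ii) $\Pr(h+sG\in A)\le e^{-nt^2}$ *whenever $h\in\rho K$ and $0<s\le\sqrt{1-\rho}$.*

The set $K$ need not be bounded or symmetric, and the proof uses no covering. The likelihood ratio of each alternative is a Gaussian bump centered at a point of $K$. Moving the observation a fraction $t$ of the way toward $K$ raises all these log likelihood ratios by an amount of order $tn$. The same move distorts the null distribution only by a factor $e^{O(t^2n)}$. Since a likelihood ratio has mean one, it must have been exponentially small before the move. The change of variables involved is the finite-dimensional form of the one studied by Ramer [14].

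## 3. The model

Given covariates $x_1,x_2,\ldots\in[0,1]^d$ and $\theta=(\eta,\sigma)$, the responses are independent with
$$Y_i\sim N(\eta(x_i),\sigma^2).$$
The covariates are either fixed or i.i.d. from a distribution $Q$. In the second case the prior does not depend on them. The true parameter is $(\eta_0,\sigma_0)$, and $P_0$ is the corresponding law of all the data.

We write $\Pi$ for the prior and $\Pi^{(n)}$ for the posterior given the first $n$ observations. Unless we say so, $\Pi$ need not be a product and $\eta_0$ need not be smooth. The map $(\eta,x)\mapsto\eta(x)$, and all sets to which a prior is applied, are assumed measurable.

Let $Q_n$ be the empirical measure of $x_1,\ldots,x_n$. We often identify a function with its vector of values at these points, and put $\|v\|_n=|v|/\sqrt n$. As in [6],
$$d_Q(\eta,\eta')=\inf\{\epsilon>0:Q(|\eta-\eta'|>\epsilon)<\epsilon\}.$$
The Hellinger distance between two laws of $(X,Y)$ satisfies
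$$1-\tfrac12d_H^2(\theta,\theta')=\Big(\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}\Big)^{1/2}\int\exp\Big\{-\frac{(\eta-\eta')^2}{4(\sigma^2+\sigma'^2)}\Big\}\,dQ.\tag{1}$$
A sequence $a_n\ge0$ is *exponentially small* if $\limsup n^{-1}\log a_n<0$. Lebesgue measure is denoted by $\lambda$.

## 4. Sufficient conditions

### 4.1. Existence of tests

For a class $\mathcal F$ of functions and $\tau>0$, define
$$R_n(\mathcal F,\tau)=\mathrm E\,\inf\big\{\|\eta_0+\tau G-\eta\|_n:\ \eta\in\operatorname{conv}(\mathcal F\cup\{\eta_0\})\big\}.\tag{2}$$
The expectation is over $G$, with the covariates held fixed. Thus $R_n$ is the expected size of the least squares residual when the noise has amplitude $\tau$.

**Theorem 2.** *Let the covariates be fixed.*

(1) *For every $\epsilon>0$ there are tests of $(\eta_0,\sigma_0)$ against*
$$\big\{\theta:\ \big|\|\eta-\eta_0\|_n^2+\sigma^2-\sigma_0^2\big|>\epsilon\big\}$$
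*whose type I and maximal type II error probabilities are exponentially small.*

(2) *Let $0<\rho<1$ and $R_n(\mathcal F,\rho\sigma_0)\ge\delta>0$. There is a test against $\{\theta:\eta\in\mathcal F,\ \sigma^2\le(1-\rho)\sigma_0^2\}$ with both error probabilities at most $2e^{-cn}$, where $c=\delta^4/(64\rho\sigma_0^2)^2$.*

**Remark 3.** Let $p$ be the projection onto the closure of $\operatorname{conv}(\mathcal F\cup\{\eta_0\})-\eta_0$ in $\mathbb R^n$. The degrees of freedom of this least squares fit are $\mathrm{df}_n=\mathrm E(\operatorname{div}p)(\tau G)$; see Meyer and Woodroofe [13]. With $v(y)=y-p(y)$, Stein's identity [17] gives $\mathrm E\langle\tau G,v(\tau G)\rangle=\tau^2(n-\mathrm{df}_n)$. Also $|v|^2\le\langle y,v\rangle\le|y||v|$ and $\operatorname{Var}|v(\tau G)|\le\tau^2$. Hence
$$R_n^2\le\tau^2(1-\mathrm{df}_n/n)\le\tau(R_n^2+\tau^2/n)^{1/2}.$$
So $\liminf R_n>0$ if and only if $\limsup\mathrm{df}_n/n<1$.

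### 4.2. Conditions for prior distributions

#### 4.2.1. Prior positivity

**Condition (P).** For every $\delta>0$,
$$n^{-1}\log\Pi(\|\eta-\eta_0\|_n<\delta,\ |\sigma-\sigma_0|<\delta)\to0.$$

This holds for every design if $\Pi(\|\eta-\eta_0\|_\infty<\delta,\ |\sigma-\sigma_0|<\delta)>0$ for all $\delta$, which is the assumption of [6]. For a random design the uniform norm may be replaced by the $L^2(Q)$ norm, which amounts to Kullback–Leibler support. Then (P) holds almost surely by the strong law, Fubini's theorem and Fatou's lemma.

#### 4.2.2. The sieve

**Condition (S).** For every $\tau>0$ there is $\delta>0$ with the following property. For every $\gamma>0$ there are classes $\mathcal F_{n,1},\ldots,\mathcal F_{n,N_n}$ such that:

(i) for all large $n$, $N_n\le e^{\gamma n}$ and $\min_jR_n(\mathcal F_{n,j},\tau)\ge\delta$;

(ii) $\Pi\big(\sigma<\sigma_0,\ \eta\notin\bigcup_j\mathcal F_{n,j}\big)$ is exponentially small.

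In all our examples $N_n=1$. Allowing several classes makes the entropy conditions a special case.

**Proposition 4.** *Suppose that for every $\epsilon>0$ there are nonrandom sets $\Theta_n$ such that $\Pi(\Theta_n^C)$ is exponentially small and, for large $n$, $\Theta_n$ is a union of at most $e^{\epsilon n}$ sets of diameter at most $\epsilon$.*

(1) *If the design is fixed and diameters refer to $\|\eta-\eta'\|_n$, then* (S) *holds.*

(2) *If the design is random and diameters refer to $d_H$, then* (S) *holds for almost every covariate sequence.*

## 5. Posterior consistency in nonparametric regression problems

Theorems 5 and 6 give consistency for the two types of design. We write $\operatorname{Lip}(\eta)\in[0,\infty]$ for the Lipschitz constant of $\eta$.

**Theorem 5.** *Let the covariates be fixed and assume* (P). *The following hold a.s. $[P_0]$ for every $\epsilon>0$.*

(1) $\Pi^{(n)}\big(\big|\|\eta-\eta_0\|_n^2-(\sigma_0^2-\sigma^2)\big|>\epsilon\big)$ *is exponentially small.*

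(2) *If* (S) *holds, then*
$$\Pi^{(n)}\big(\|\eta-\eta_0\|_n+|\sigma-\sigma_0|>\epsilon\big)\quad\text{is exponentially small.}\tag{3}$$

(3) *Suppose that $\eta_0$ is continuous and that, for some $C,c>0$,*
$$\Pi(\operatorname{Lip}(\eta)>M)\le Ce^{-cM^d}\quad\text{for all }M>0.\tag{4}$$
*Suppose also that, for some $K_d>0$, every cube in $[0,1]^d$ of volume at least $1/(K_dn)$ contains one of $x_1,\ldots,x_n$. Then* (3) *also holds with the $L^2(\lambda)$ norm in place of $\|\cdot\|_n$.*

Part (1) shows that consistency can fail only through underestimation of $\sigma$. It is a fixed design counterpart of the observation in [12], and part (2) is the main new assertion. The design assumption in part (3) is Assumption NRD$_d$ of [6], where $L^1$ consistency is obtained under a nonrandom bound on the derivatives. For $d=1$ that bound was removed by Choi [4]; see [6, Remark 5].

**Theorem 6.** *Let the covariates be i.i.d. from $Q$, and let* (P) *and* (S) *hold for almost every covariate sequence. Then a.s. $[P_0]$, for every $\epsilon>0$,* (3) *holds and both*
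$$\Pi^{(n)}\big(d_Q(\eta,\eta_0)+|\sigma-\sigma_0|>\epsilon\big)\quad\text{and}\quad\Pi^{(n)}\big(d_H(\theta,(\eta_0,\sigma_0))>\epsilon\big)$$
*are exponentially small.*

We turn to necessity, using product priors $\Pi=\Pi_1\times\Pi_2$ as in [6]. Fix any prior $\Pi_2$ for $\sigma$ that charges $(\sigma_0-u,\sigma_0)$ for every $u>0$. An inverse gamma prior on $\sigma^2$ is one example. Given a sieve $\mathcal F_1\subset\mathcal F_2\subset\cdots$, call a prior $\Pi_1$ for $\eta$ *admissible* if it charges every uniform ball around $\eta_0$ and $\Pi_1(\mathcal F_n^C)$ is exponentially small. These are the two requirements of [6, Section 4.2], stated for a general sieve.

**Theorem 7.** *Let the covariates be any fixed sequence. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be convex classes whose union contains $\eta_0$ and $\eta_0+a$ for some constant $a\ne0$. The following are equivalent.*

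(a) *For every $\tau>0$ there is $\kappa>0$ such that $\liminf_nR_n(\mathcal F_{\lceil\kappa n\rceil},\tau)>0$.*

(b) *For every admissible $\Pi_1$ and every $\epsilon>0$,* (3) *holds a.s. $[P_0]$.*

(c) *For every admissible $\Pi_1$ and every $\epsilon>0$, $\Pi^{(n)}(|\sigma-\sigma_0|>\epsilon)\to0$ in probability.*

*If* (a) *fails, there are an admissible $\Pi_1$, a number $\sigma_1<\sigma_0$ and nonrandom integers $N_j\uparrow\infty$ such that*
$$\Pi^{(N_j)}(\sigma<\sigma_1)\to1\quad\text{a.s. }[P_0].\tag{5}$$

The constant $\kappa$ appears because the sieves $\mathcal F_n$ and $\mathcal F_{\lceil\kappa n\rceil}$ have the same admissible priors.

**Theorem 8.** *Let $\eta_0\in C^1([0,1]^d)$, let $M_n\uparrow\infty$, and let*
$$\mathcal F_n=\{\eta\in C^1([0,1]^d):\ \|\eta\|_\infty<M_n,\ \|\partial_i\eta\|_\infty<M_n,\ i=1,\ldots,d\}.$$

(1) *If $M_n=O(n^{1/d})$, every admissible prior satisfies* (3) *for every fixed design, and the conclusions of Theorem 6 for every $Q$.*

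(2) *If $M_n/n^{1/d}$ is unbounded and the covariates are i.i.d. from some $Q\ll\lambda$, then* (5) *holds for some admissible prior.*

**Remark 9.** The sieve in Theorem 8 is that of [6]. For $d\ge2$, the choice $M_n=n^\alpha$ with $1/2<\alpha<1$ falls under part (2). Thus Theorem 6 of [6] fails for this choice, and so does Theorem 4(1) there, on fixing a typical covariate sequence. The discrepancy comes from the entropy bound in [6, Section 4.1], which is taken to be of order $M_n/\epsilon^d$. The cited result [19, Theorem 2.7.1] gives $(M_n/\epsilon)^d$.

## 6. Examples of nonparametric regression problems

The examples rest on one proposition. In it, $U\subset[0,1]^d$ is any Borel set with $\liminf Q_n(U)>0$. For a random design this holds almost surely when $Q(U)>0$. Write
$$[\eta]_{\beta,U}=\sup_{x\ne x'\in U}\frac{|\eta(x)-\eta(x')|}{|x-x'|^\beta}.$$

**Proposition 10.** *Let $\eta_0$ be bounded. Each of the following implies* (S).

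(a) *There is a constant $B$ such that $\eta\ge-B$ on $U$ with prior probability one.*

(b) *For some $0<\beta\le1$ and $C,c>0$, $\Pi([\eta]_{\beta,U}>M)\le C\exp(-cM^{d/\beta})$ for all $M>0$.*

(c) *For some $b>0$ there are linear subspaces $V_n\subset\mathbb R^n$ such that $\dim V_n\le(1-b)n$ for large $n$ and $\Pi(\eta\notin V_n)$ is exponentially small.*

### 6.1. Example 1: nonnegative regression functions

By (a), a prior on nonnegative functions, or on a uniformly bounded class, is consistent at every parameter with bounded $\eta_0$ at which (P) holds. For instance, let $\eta=e^\zeta$, where $\zeta$ is any random element of $C([0,1]^d)$ with full support. Give $\sigma$ an independent prior with full support. The posterior is then consistent at every positive continuous $\eta_0$ and every $\sigma_0$, under every design. No assumption is made on the tails or the roughness of $\zeta$.

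The entropy condition does not give (a). Take distinct design points. For each $k$, let the prior spread mass at least $c/k^2$ uniformly over $2^k$ continuous $[0,1]$-valued functions that realize all zero–one patterns at $x_1,\ldots,x_k$. A set with exponentially small complement eventually contains half of the patterns for $k=n$. A set of $\|\cdot\|_n$-diameter $\epsilon<1/2$ contains at most $e^{nH(\epsilon^2)}$ of them, where
$$H(u)=-u\log u-(1-u)\log(1-u).$$
So at least $2^{n-1}e^{-nH(\epsilon^2)}$ such sets are needed, and the hypothesis of Proposition 4(1) fails although (S) holds.

### 6.2. Example 2: local smoothness

By (b) with $\beta=1$, a derivative condition is needed only on one small cube that receives a positive fraction of the design. Outside that cube the prior is unrestricted apart from (P). The conclusion nevertheless concerns the whole design. The small cube identifies $\sigma$, and Theorem 5(1) then controls $\eta$ everywhere.

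### 6.3. Example 3: replicated designs and series priors

Suppose that, for large $n$, at most $(1-b)n$ of the points $x_1,\ldots,x_n$ are distinct. Then (c) holds for every prior, so (P) alone gives consistency. For any design, (c) also covers $\eta=\sum_{j\le J}\psi_j\phi_j$ when $\Pi(J>n)$ is exponentially small. The fixed functions $\phi_j$ and the law of the coefficients $\psi_j$ are arbitrary.

## 7. Discussion

For consistency in normal regression, a sieve is needed only to keep the variance from being underestimated. Theorem 7 says exactly which convex sieves do so under a fixed design.

The necessity statements concern a sieve together with all its admissible priors. We do not claim that (S) is necessary for an individual prior or for a nonconvex sieve. For random designs we have proved necessity only for the sieve of Theorem 8, and a criterion for general convex sieves remains open. It would also be useful to have a version of Theorem 1 for other error distributions, and to find the contraction rates attainable under (S).

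## Appendix A. Proof of Theorem 1

We use two standard facts. First, if $g:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then $\operatorname{Var}g(G)\le\ell^2$ and
$$\Pr\{g(G)-\mathrm Eg(G)>u\}\le e^{-u^2/(2\ell^2)},\qquad u>0;\tag{A.1}$$
see [3, Chapters 3 and 5]. Second, if $T$ is a Lipschitz bijection of $\mathbb R^n$ and $g\ge0$ is Borel, then $\int g(Ty)|\det DT(y)|\,dy=\int g$; see [7, Section 3.3].

Since $0\in K$, we have $b\le1/2$ and $t\le\rho/64$. Let $p$ be the projection onto $K$ and put $v(y)=y-p(y)$. The map $v$ is 1-Lipschitz, $|v(y)|=\operatorname{dist}(y,K)$, and
$$\langle v(y),y-k\rangle\ge|v(y)|^2\quad\text{for all }k\in K.\tag{A.2}$$
Set $Dv=0$ on the null set where $v$ is not differentiable. The maps $T_\pm y=y\pm tv(y)$ are Lipschitz bijections, by the contraction principle. With $\phi$ the density of $G$, put
$$J_\pm(y)=|\det(I\pm tDv(y))|\,\frac{\phi(T_\pm y)}{\phi(y)}.$$
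For Borel $g\ge0$, the change of variables gives
$$\mathrm E[g(T_\pm G)J_\pm(G)]=\mathrm Eg(G).\tag{A.3}$$
Every singular value of $I-t^2(Dv)^2$ is at least $1-t^2\ge e^{-2t^2}$. Therefore
$$J_+J_-=|\det(I-t^2(Dv)^2)|\,e^{-t^2|v|^2}\ge\exp(-2nt^2-t^2|v|^2).\tag{A.4}$$

Define
$$A=\{y:\ |v(y)|\ge b\sqrt n,\ \ J_+(y)\le e^{nt^2}\}.$$
By (A.1), the first requirement fails for $G$ with probability at most $e^{-nb^2/2}\le e^{-nt^2}$. By (A.3), $\mathrm EJ_+(G)=1$, so the second fails with probability at most $e^{-nt^2}$. This proves (i).

Now fix $h$ and $s$ as in (ii), and let $r=1-s^2\ge\rho$. The point $k=h/r$ lies in $K$, because $h/\rho\in K$ and $0\in K$. Completing the square shows that the likelihood ratio of $N(h,s^2I)$ to $N(0,I)$ is
$$L(y)=C_{h,s}\exp\Big\{-\frac r{2s^2}|y-k|^2\Big\}.$$
By (A.2), $|T_-y-k|^2\le|y-k|^2-(2t-t^2)|v(y)|^2$. Since $r/s^2\ge\rho$, it follows that
$$L(T_-y)\ge L(y)\exp(\rho t|v(y)|^2/2).$$
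For $y\in A$, we combine this with (A.4) and use $t\le\rho/4$ and $\rho b^2=16t$:
$$\begin{aligned}L(T_-y)J_-(y)&\ge L(y)\exp\{-3nt^2+(\rho t/2-t^2)|v(y)|^2\}\\&\ge L(y)\exp\{-3nt^2+\rho tb^2n/4\}=L(y)e^{nt^2}.\end{aligned}$$
By (A.3),
$$\Pr(h+sG\in A)=\mathrm E[L(G)1_A(G)]\le e^{-nt^2}\mathrm E[L(T_-G)J_-(G)]=e^{-nt^2}.\qquad\square$$

## Appendix B. Proof of Theorem 2

Write $W=Y-\eta_0\in\mathbb R^n$.

(1) Put $m^2=\|\eta-\eta_0\|_n^2+\sigma^2$. Under $\theta$, the statistic $\|W\|_n$ is a $(\sigma/\sqrt n)$-Lipschitz function of a standard normal vector, and its second moment is $m^2$. As $\sigma\le m$, its mean lies between $m(1-1/n)$ and $m$. By (A.1), for every $\theta$ and $n\ge1/u$,
$$P_\theta\big(\big|\|W\|_n/m-1\big|>2u\big)\le2e^{-nu^2/2}.\tag{B.1}$$
Reject when $|\|W\|_n/\sigma_0-1|>2u$. The type I error is bounded by (B.1). If the test accepts and the event in (B.1) does not occur, then
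$$\frac{1-2u}{1+2u}\le\frac m{\sigma_0}\le\frac{1+2u}{1-2u}.$$
For $u$ small, depending only on $\epsilon$ and $\sigma_0$, this contradicts $|m^2-\sigma_0^2|>\epsilon$. So (B.1) also bounds the type II error.

(2) Let $K$ be the closure of
$$\{(\eta-\eta_0)/(\rho\sigma_0):\eta\in\operatorname{conv}(\mathcal F\cup\{\eta_0\})\}\subset\mathbb R^n.$$
By (2), Theorem 1 applies with $b=\delta/(2\rho\sigma_0)$, for which $t^2=c$. Reject when $W/\sigma_0\notin A$. Under an alternative, $W/\sigma_0$ has the law of $h+sG$ with $h=(\eta-\eta_0)/\sigma_0\in\rho K$ and $s^2=\sigma^2/\sigma_0^2\le1-\rho$. $\square$

## Appendix C. Proofs of Propositions 4 and 10

**Lemma 11.** *Let the covariates be i.i.d. from $Q$. Let $A_n(\theta)\subset[0,1]^d$ be nonrandom sets whose indicators are jointly measurable in $(\theta,x)$. For each $u>0$, almost surely,*
$$\Pi\{\theta:|Q_n(A_n(\theta))-Q(A_n(\theta))|>u\}$$
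*is exponentially small.*

**Proof.** By Hoeffding's inequality and Fubini's theorem, its expectation is at most $2e^{-2nu^2}$. Apply Markov's inequality and the Borel–Cantelli lemma. $\square$

**Proof of Proposition 4.** Suppose that $\mathcal F$ lies within $\|\cdot\|_n$-distance $u$ of an affine subspace through $\eta_0$ of dimension at most $n/2$. Then so does the convex hull in (2). A standard normal vector in $\mathbb R^q$ has expected norm at least $\sqrt{2q/\pi}$. Hence
$$R_n(\mathcal F,\tau)\ge\tau/2-u.\tag{C.1}$$
We verify (S) with $\delta=\tau/4$.

(1) Take $\epsilon\le\min(\gamma,\tau/4)$. The functions in each piece of $\Theta_n$ lie within $\epsilon$ of a line through $\eta_0$, so (C.1) applies.

(2) Choose a rational $0<u<\min(\tau/4,1/5)$ with $u+H(2u)\le\gamma$, where $H$ is as in Section 6.1. If $\sigma,\sigma'<\sigma_0$, then (1) gives
$$\tfrac12d_H^2(\theta,\theta')\ge\big(1-e^{-u^2/(8\sigma_0^2)}\big)\,Q(|\eta-\eta'|>u).$$
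Take $\epsilon\le u$ small, make the pieces disjoint, and intersect them with $\{\sigma<\sigma_0\}$. For each nonempty piece there is then a function $f$ such that $Q(|\eta-f|>u)\le u$ throughout the piece.

By Lemma 11, almost surely $Q_n(|\eta-f|>u)\le2u$ on all pieces, apart from a set of exponentially small total prior mass. Split what remains of each piece according to the index set $I=\{i\le n:|\eta(x_i)-f(x_i)|>u\}$. This gives at most $e^{n(\epsilon+H(2u))}\le e^{\gamma n}$ classes. Each lies within $u$ of
$$\eta_0+\operatorname{span}(\{f-\eta_0\}\cup\{\mathbf e_i:i\in I\}),$$
where the $\mathbf e_i$ are the coordinate vectors. This space has dimension at most $2un+1$, so (C.1) applies for large $n$. $\square$

**Proof of Proposition 10.** Suppose that $u_1,\ldots,u_q\in\mathbb R^n$ are orthonormal, that $B'\ge0$, and that $\langle u_j,\eta-\eta_0\rangle\le B'$ for all $j$ and all $\eta\in\mathcal F$. These inequalities persist on the convex hull in (2). By Bessel's inequality and Jensen's inequality for the Euclidean norm,
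$$R_n(\mathcal F,\tau)\ge\mathrm E\Big\{\frac1n\sum_{j\le q}(\tau\langle u_j,G\rangle-B')_+^2\Big\}^{1/2}\ge\sqrt{q/n}\ \mathrm E(\tau G_1-B')_+.$$
The last expectation is positive for every $\tau>0$. It therefore suffices to find, for each $n$, one class with exponentially small complement such that $q/n$ stays away from zero and $B'$ stays bounded. In (a) and (b), choose $b>0$ with $Q_n(U)\ge b$ for large $n$.

(a) Use the class $\{\eta\ge-B\text{ on }U\}$, the vectors $-\mathbf e_i$ with $x_i\in U$, and $B'=|B|+\|\eta_0\|_\infty$.

(b) We pair neighboring design points, as in difference-based variance estimation [15]. Partition $[0,1]^d$ into $r^d$ equal cubes, where $r=\lfloor(bn/2)^{1/d}\rfloor$. Within each cube, pair the indices $i$ with $x_i\in U$, leaving at most one over. This gives at least $bn/4$ disjoint pairs $(i,j)$, and the vectors $(\mathbf e_i-\mathbf e_j)/\sqrt2$ are orthonormal. The class $\{[\eta]_{\beta,U}\le n^{\beta/d}\}$ has exponentially small complement. On it,
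$$|(\eta-\eta_0)(x_i)-(\eta-\eta_0)(x_j)|\le n^{\beta/d}(\sqrt d/r)^\beta+2\|\eta_0\|_\infty=O(1).$$

(c) Use an orthonormal basis of the vectors orthogonal to both $V_n$ and $\eta_0$. Then $q\ge bn-1$ and $B'=0$. $\square$

## Appendix D. Proofs of Theorems 5 and 6

With $W=Y-\eta_0$ and $h=\eta-\eta_0$, the likelihood ratio $L_n(\theta)$ satisfies
$$\frac1n\log L_n(\theta)=\log\frac{\sigma_0}\sigma+\frac{\|W\|_n^2}{2\sigma_0^2}-\frac{\|W-h\|_n^2}{2\sigma^2}.\tag{D.1}$$
The next lemma is the argument of Schwartz [16].

**Lemma 12.** *Let the covariates be fixed and assume* (P). *Let $A_n$ be parameter sets and $\Phi_n$ be $\{0,1\}$-valued tests such that $\mathrm E_0\Phi_n$ and $\int_{A_n}\mathrm E_\theta(1-\Phi_n)\,d\Pi$ are exponentially small. Then $\Pi^{(n)}(A_n)$ is almost surely exponentially small. In particular, this is so if $\Pi(A_n)$ is exponentially small.*

**Proof.** Almost surely $\Phi_n=0$ eventually. The variable $(1-\Phi_n)\int_{A_n}L_n\,d\Pi$ has exponentially small mean. By Markov's inequality and the Borel–Cantelli lemma, there is $c>0$ such that almost surely $\int_{A_n}L_n\,d\Pi\le e^{-cn}$ eventually.

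Almost surely $\|W\|_n\le2\sigma_0$ eventually. For a small fixed $\delta$, (D.1) is then at least $-c/4$ whenever $\|h\|_n<\delta$ and $|\sigma-\sigma_0|<\delta$. By (P), $\int L_n\,d\Pi\ge e^{-cn/2}$ eventually. Dividing the two bounds proves the lemma. $\square$

**Proof of Theorem 5.** Part (1) follows from Theorem 2(1) and Lemma 12.

For (2), fix $0<\rho<1$. Take $\delta$ from (S) with $\tau=\rho\sigma_0$, then $c$ from Theorem 2(2), and then the classes in (S) with $\gamma=c/2$. Let $\Phi_n$ be the maximum of the tests for these classes. Its type I error is at most $2e^{-cn/2}$. Its type II error is at most $2e^{-cn}$ when $\eta\in\bigcup_j\mathcal F_{n,j}$ and $\sigma^2\le(1-\rho)\sigma_0^2$. By (S)(ii) and Lemma 12, $\Pi^{(n)}(\sigma^2\le(1-\rho)\sigma_0^2)$ is exponentially small.

Outside this set and the set in part (1) with tolerance $\rho\sigma_0^2$, we have
$$\|\eta-\eta_0\|_n^2\le2\rho\sigma_0^2,\qquad|\sigma^2-\sigma_0^2|\le\rho\sigma_0^2.$$
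Since $\rho$ is arbitrary, (3) follows.

For part (3), Proposition 10(b) with $U=[0,1]^d$ and $\beta=1$ gives (S). Divide $[0,1]^d$ into $r^d$ equal closed cubes, with $r=\lfloor(K_dn)^{1/d}\rfloor$. Each contains a design point, and each point lies in at most $2^d$ cubes. Compare $\eta-\eta_0$ on each cube with its value at such a point. If $\omega_0$ is the modulus of continuity of $\eta_0$, this gives
$$\|\eta-\eta_0\|_{L^2(\lambda)}\le(2^dn/r^d)^{1/2}\|\eta-\eta_0\|_n+\sqrt d\,\operatorname{Lip}(\eta)/r+\omega_0(\sqrt d/r).$$
The ratio $n/r^d$ is bounded and the last term tends to zero. For each $u>0$, the set $\{\operatorname{Lip}(\eta)>ur\}$ has exponentially small prior mass by (4). Lemma 12 and part (2) finish the proof. $\square$

**Proof of Theorem 6.** Conditioning on the covariates gives (3). If $Q_n(|\eta-\eta_0|>\epsilon)\ge\epsilon/2$, then $\|\eta-\eta_0\|_n^2\ge\epsilon^3/2$. So Lemmas 11 and 12 show, under (P) alone, that almost surely
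$$\Pi^{(n)}\big(Q(|\eta-\eta_0|>\epsilon)\ge\epsilon,\ \|\eta-\eta_0\|_n^2<\epsilon^3/2\big)\quad\text{is exponentially small.}\tag{D.2}$$
Since $d_Q(\eta,\eta_0)>\epsilon$ implies $Q(|\eta-\eta_0|>\epsilon)\ge\epsilon$, the claim for $d_Q$ follows from (3) and (D.2). By (1), $d_H(\theta,(\eta_0,\sigma_0))\to0$ as $d_Q(\eta,\eta_0)+|\sigma-\sigma_0|\to0$. This gives the claim for $d_H$. $\square$

## Appendix E. Proofs of Theorems 7 and 8

As in the density estimation counterexample of [2], we let a mixture of rough functions compete with a prior that is thin near the truth.

**Lemma 13.** *Let the covariates be fixed or i.i.d. Let $s\in(0,\sigma_0)$ belong to the support of $\Pi_2$, and put $\tau=(\sigma_0^2-s^2)^{1/2}$. Let $(\mathcal F_n)$ be increasing, and suppose that, for some $a\ne0$, one of its members contains all the functions $g_j=\eta_0+a/j$.*

*Let $n_k\uparrow\infty$ and $m_k\to\infty$ with $m_k/n_k\to0$. Let $f_k$ be a random function, independent of the covariates, with values in a nonrandom finite set $S_k\subset\mathcal F_{m_k}$. Assume that:*

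(i) *there are vectors $G^k$, standard normal in $\mathbb R^{n_k}$ given the covariates, such that $\|f_k-\eta_0-\tau G^k\|_{n_k}\to0$ in probability;*

(ii) *for each $f\in\bigcup_lS_l$ there is $c(f)>0$ such that $\Pr\{\|f-\eta_0\|_{n_k}\ge c(f)\}\to1$ as $k\to\infty$.*

*Then there are an admissible $\Pi_1$ and a nonrandom subsequence $k_j$ such that, with $N_j=n_{k_j}$, $\Pi^{(N_j)}(\eta\in S_{k_j})\to1$ a.s. $[P_0]$.*

**Proof.** *Step 1: the mixtures have large marginal likelihood.* Let $\mu_k$ be the law of $f_k$, and put $I_k=\iint L_{n_k}\,d\mu_k\,d\Pi_2$. We claim that
$$P_0(I_k\ge e^{-\gamma n_k})\to1\quad\text{for every }\gamma>0.\tag{E.1}$$
Write $n=n_k$ and $h=f_k-\eta_0$. Let $Z$ be a standard normal vector independent of everything else, and realize the errors as $W=\tau G^k+sZ$. The covariates $X$ and the vector $W$ then have their joint law under $P_0$. If $\phi_\sigma$ is the $N(0,\sigma^2I)$ density, Bayes' formula gives
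$$\int L_n(f,\sigma)\,d\mu_k(f)=\mathrm E\Big[\frac{\phi_\sigma(W-h)}{\phi_s(W-\tau G^k)}\,\Big|\,X,W\Big].$$
The logarithm of the ratio inside, divided by $n$, is
$$\log\frac s\sigma+\frac{\|Z\|_n^2}2-\frac{\|sZ+\tau G^k-h\|_n^2}{2\sigma^2}.$$
Let $|\sigma-s|<u<s/2$. On the event $E_u=\{\|h-\tau G^k\|_n\le u,\ \|Z\|_n\le2\}$ this expression is at least $-Cu$, with $C$ depending only on $s$. Hence
$$I_k\ge\Pi_2((s-u,s+u))\,e^{-Cun}\Pr(E_u\mid X,W).$$
The first factor is positive, and the last tends to one in probability by (i). Taking $Cu<\gamma$ proves (E.1).

*Step 2: each single function has small likelihood.* Fix $f\in\bigcup_lS_l$, or take $f=g_j$ with $c(f)=|a|/j$. Put $h=f-\eta_0$ and $n=n_k$. Maximizing (D.1) gives
$$\sup_\sigma\frac1n\log L_n(f,\sigma)=-\frac12\log\frac{\|W-h\|_n^2}{\sigma_0^2}+\frac12\Big(\frac{\|W\|_n^2}{\sigma_0^2}-1\Big).$$
Here $\|W\|_n\to\sigma_0$ in probability, and
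$$\|W-h\|_n^2=\|W\|_n^2+\|h\|_n^2-2\sigma_0\|h\|_n\,\xi/\sqrt n$$
with $\xi$ standard normal. By (ii), $\|W-h\|_n^2\ge\sigma_0^2+c(f)^2/2$ with probability tending to one. So there is $\gamma(f)>0$ with
$$P_0\Big(\sup_\sigma L_{n_k}(f,\sigma)\le e^{-\gamma(f)n_k}\Big)\to1.\tag{E.2}$$

*Step 3: the prior.* Put $k_0=N_0=0$. Given $k_1,\ldots,k_{j-1}$, let
$$D_j=\{g_1,\ldots,g_j\}\cup\bigcup_{1\le l<j}S_{k_l},\qquad\gamma_j=\min\Big\{1,\min_{f\in D_j}\gamma(f)\Big\}.$$
The set $D_j$ is finite, so $\gamma_j>0$. We now choose $k_j>k_{j-1}$, and write $N_j=n_{k_j}$ and $w_j=2^{-j}\exp(-m_{k_j})$. By (E.1), (E.2) and $m_k/n_k\to0$, we can take $k_j$ so large that $m_{k_j}\ge N_{j-1}$ and, with probability at least $1-2^{-j}$,
$$\max_{f\in D_j}\sup_\sigma L_{N_j}(f,\sigma)\le e^{-\gamma_jN_j},\qquad w_jI_{k_j}\ge je^{-\gamma_jN_j}.\tag{E.3}$$
Let $\Pi_1$ be the normalization of
$$\nu=\sum_{j\ge1}w_j(\mu_{k_j}+\delta_{g_j}),$$
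whose total mass is at most 2. The atoms $g_j$ ensure that $\Pi_1$ charges every uniform ball around $\eta_0$. For large $n$, $\nu(\mathcal F_n^C)\le\sum_{j:m_{k_j}>n}w_j\le e^{-n}$. Thus $\Pi_1$ is admissible.

Consider $\iint L_{N_j}\,d\nu\,d\Pi_2$. On the event (E.3), the term $w_j\mu_{k_j}$ contributes at least $je^{-\gamma_jN_j}$. The other terms with index at most $j$ are supported on $D_j$ and contribute at most $2e^{-\gamma_jN_j}$. The terms with index above $j$ have total mass at most $2^{1-j}e^{-N_j}$. Since $L_{N_j}$ has mean one, their contribution exceeds $e^{-N_j}$ with probability at most $2^{1-j}$. By the Borel–Cantelli lemma, almost surely $\Pi^{(N_j)}(\eta\notin S_{k_j})\le3/j$ for all large $j$. $\square$

**Proof of Theorem 7.** An admissible prior satisfies (P). Under (a) it satisfies (S) with the single class $\mathcal F_{\lceil\kappa n\rceil}$. So (a) implies (b) by Theorem 5, and (b) implies (c). Since (5) contradicts (c), it remains to prove (5) when (a) fails.

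In that case there is $\tau_1>0$ such that $\liminf_nR_n(\mathcal F_{\lceil\kappa n\rceil},\tau_1)=0$ for every $\kappa>0$. The hull in (2) is convex and contains $\eta_0$, so $R_n$ is nondecreasing in $\tau$. Choose $s\in(0,\sigma_0)$ in the support of $\Pi_2$ with $\tau=(\sigma_0^2-s^2)^{1/2}\le\tau_1$. Taking $\kappa=1/k$, we find increasing $n_k\ge k^2$ such that
$$R_{n_k}(\mathcal F_{m_k},\tau)<1/k,\qquad m_k=\lceil n_k/k\rceil.$$
Then $m_k\to\infty$ and $m_k/n_k\to0$. After discarding finitely many $k$, every $\mathcal F_{m_k}$ contains the segment from $\eta_0$ to $\eta_0+a$. In particular, it contains all the $g_j$ and equals the hull in (2).

The image of $\mathcal F_{m_k}$ in $\mathbb R^{n_k}$ is separable. By dominated convergence, some finite subset of $\mathcal F_{m_k}$ has expected $\|\cdot\|_{n_k}$-distance less than $1/k$ from $\eta_0+\tau G^k$. Let $f_k$ be a nearest element of that subset. This gives (i) of Lemma 13.

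To obtain (ii), associate with each value $f$ of $f_k$ the two functions
$$f'=(1-u_k)f+u_k\eta_0,\qquad f''=f'+u_ka.$$
Here $u_k\in(0,1)$ is so small that, for each of the finitely many $f$, both are within $1/k$ of $f$ in $\|\cdot\|_{n_k}$. Both belong to $\mathcal F_{m_k}$ by convexity. There are countably many such functions in all. By a diagonal argument, pass to a subsequence along which the $\|\cdot\|_{n_k}$-distance from $\eta_0$ to each of them converges in $[0,\infty]$. Since $f''-f'$ is a nonzero constant, the limit is positive for at least one of $f'$ and $f''$. Replace $f$ by that one. Now (i) and (ii) both hold.

By (i), $\|f_k-\eta_0\|_{n_k}\to\tau$ in probability. Change $f_k$ to another of its values on an event of vanishing probability, so that for large $k$ all its values satisfy $\|f-\eta_0\|_{n_k}\ge\tau/2$. Lemma 13 then yields an admissible prior with
$$\Pi^{(N_j)}(\|\eta-\eta_0\|_{N_j}\ge\tau/2)\to1\quad\text{a.s. }[P_0].$$
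Theorem 5(1) gives (5) with $\sigma_1^2=\sigma_0^2-\tau^2/5$. $\square$

**Proof of Theorem 8.** On $\mathcal F_n$ we have $\operatorname{Lip}(\eta)\le\sqrt d\,M_n$. If $M_n=O(n^{1/d})$, admissibility therefore implies (4). Part (1) follows from Proposition 10(b) and Theorems 5 and 6.

For part (2), choose $s\in(0,\sigma_0)$ in the support of $\Pi_2$, and put $\tau=(\sigma_0^2-s^2)^{1/2}$ and $a=1$. Let $\psi_k:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on a set of volume at least $1-1/k$. Let $q_k:\mathbb R\to\mathbb R$ be step functions with finitely many values such that $|q_k(y)|\le|y|$ and $q_k(y)\to y$. For an integer $m\ge1$, put $r=\lceil(k^2m)^{1/d}\rceil$ and
$$f_k(x)=\eta_0(x)+\tau\sum_{z\in\{0,\ldots,r-1\}^d}q_k(\xi_z)\,\psi_k(rx-z),$$
where the $\xi_z$ are independent standard normal variables, independent of the covariates.

The function $f_k$ and its partial derivatives are bounded by $C_km^{1/d}$, with $C_k$ not depending on $m$. Since $M_m/m^{1/d}$ is unbounded, we can choose $m=m_k>m_{k-1}$ so that all values of $f_k$ lie in $\mathcal F_{m_k}$. Set $n_k=km_k$, so that $r^d\ge kn_k$.

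Partition $[0,1]^d$ into the $r^d$ cells indexed by $z$. Call $i\le n_k$ good if $x_i$ is the only one of the first $n_k$ covariates in its cell $z$ and $\psi_k(rx_i-z)=1$. Let $\omega(u)=\sup\{Q(A):\lambda(A)\le u\}$, which tends to zero with $u$ because $Q\ll\lambda$. The cells of $Q$-mass above $\sqrt k/r^d$ have total volume at most $k^{-1/2}$. Any other given cell receives one of the remaining $n_k-1$ covariates with probability at most $n_k\sqrt k/r^d\le k^{-1/2}$. Thus
$$\Pr(i\text{ is not good})\le\omega(1/k)+\omega(k^{-1/2})+k^{-1/2}\to0.$$
Put $G_i^k=\xi_z$ if $i$ is good and $x_i$ lies in cell $z$. For the other indices use new independent standard normal variables. Given the covariates, $G^k$ is standard normal, and
$$\mathrm E\|f_k-\eta_0-\tau G^k\|_{n_k}^2\le\tau^2\mathrm E(q_k(G_1)-G_1)^2+2\tau^2\Pr(1\text{ is not good})\to0.$$
This is (i) of Lemma 13.

It follows that $Q_{n_k}(|f_k-\eta_0|>\tau/2)\to\Pr(|G_1|>1/2)>1/2$ in probability. By Chebyshev's inequality conditionally on $f_k$, the same holds with $Q$ in place of $Q_{n_k}$. Changing $f_k$ on an event of vanishing probability, and discarding finitely many $k$, we may assume that all its values satisfy $Q(|f-\eta_0|>\tau/2)>1/2$. The law of large numbers then gives (ii).

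Let $\epsilon=\min(\tau,1)/2$. Lemma 13 gives an admissible prior for which $\Pi^{(N_j)}\{Q(|\eta-\eta_0|>\epsilon)\ge\epsilon\}\to1$ almost surely. By (D.2), $\Pi^{(N_j)}(\|\eta-\eta_0\|_{N_j}^2\ge\epsilon^3/2)\to1$. Theorem 5(1), applied conditionally on the covariates, gives (5) with $\sigma_1^2=\sigma_0^2-\epsilon^3/4$. $\square$
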